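\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALL}{\mathit{ALL}}
\newcommand{\Cons}{\mathit{Consensus}}
\newcommand{\Casc}{\mathit{Cascade}}
\newcommand{\var}{\operatorname{var}}

\title[The Finest Canonical Partition of the Primes]{Computing the Finest Canonical Partition of the Primes from Their Consensus Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a Boolean function with $n$ variables and $p$ primes, and let $K$ be the size of the closure of the primes under consensus. Feit showed how to compute, in time polynomial in $n$ and $K$, a partition of the primes that splits the minimization of $f$ into separate problems for every positive additive cost. We compute the finest such partition in time $O(npK^2)$. In particular, we find exactly the primes that are never used in a minimum-cost sum of primes. There are functions for which Feit's partition leaves one problem with $\Theta(3^n/n)$ primes, while the finest partition leaves problems with six primes each. Unless $\mathrm P=\mathrm{NP}$, the finest partition cannot be computed in time polynomial in $n$ and $p$ alone.
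\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the minimization of a Boolean, or \emph{logic}, function $f:\{0,1\}^n\to\{0,1\}$, which we assume is not constant. We write $+$ for OR, $*$ or juxtaposition for AND, and $x'$ for NOT $x$. A \emph{literal} is a variable or its negation. A \emph{product} is an AND of literals on distinct variables.

\begin{definition}
An \emph{implicant} of $f$ is a product that is true only where $f$ is true. A \emph{prime} is an implicant whose set of literals is minimal. A \emph{basis} is a set of primes with sum $f$. A prime is \emph{Essential} if it lies in every basis.
\end{definition}

A \emph{cost function} $C$ gives each prime a positive cost, and the cost of a set is the sum of the costs of its members. The problem is to find a basis of minimum cost. It is useful to break this problem into pieces in a way that does not depend on $C$.

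\begin{definition}\label{defSep}
Partition the primes into the Essential Primes, a set of \emph{discarded} primes, and sets $S_1,\dots,S_m$. The partition is \emph{separating} if there are families $\mathcal F_j$ of subsets of $S_j$ with the following property. For every cost function, each minimum-cost basis avoids the discarded primes and meets each $S_j$ in a cheapest member of $\mathcal F_j$.
\end{definition}

Let $p$ be the number of primes, let $\ALL$ be their closure under the consensus operation, and let $K=|\ALL|$. Feit's Canonical Partition Theorem \cite{Feit} provides a separating partition, which is computed from $\ALL$ and its table of consensus relations in polynomial time. Feit's algorithm may keep primes that are never used, and it may leave independent problems joined together.

This paper gives an algorithm that starts from the same data, runs in time $O(npK^2)$, and has neither defect (Theorem~\ref{mainThm}). It finds:
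\begin{enumerate}
\item the Essential Primes;
\item the \emph{Unnecessary Primes}, by which we mean \emph{all} primes that lie in no minimum-cost basis for any cost function;
\item \emph{primesets} $PS_1,\dots,PS_N$, with covering tables $TS_1,\dots,TS_N$, that complete these two sets to a separating partition. No separating partition splits any $PS_i$.
\end{enumerate}

The main tool is the \emph{hull} $H(P)$ of a prime $P$. It consists of the variables of $P$ together with the set $L(P)$ of variables on which $P$ is the consensus of two members of $\ALL$. The \emph{row} of a true point of $f$ is the set of primes that are true there. A row is \emph{minimal} if it properly contains no other row, and \emph{balanced} if its primes all have the same hull.

\begin{theorem}[Hull Theorem]\label{hullThm}
Every minimal row is balanced. If a balanced row is not minimal, then $2^{|L(Q)|}\le 4K$ for every prime $Q$ in it.
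\end{theorem}

Thus, for each prime $Q$, either balance characterizes the minimal rows that contain $Q$, or there are so few assignments to $L(Q)$ that all of them can be tried.

The gain over Feit's partition can be very large. In Section~\ref{secGap} we construct functions for which that partition has a single primeset of size $\Theta(3^n/n)$, while every $PS_i$ has six primes. The improvement is in the partition obtained; we do not claim a smaller running time than Feit's. As in \cite{Feit}, the separate covering problems remain to be solved, and $K$ can be much larger than $p$. Section~\ref{secHard} shows that $K$ cannot be replaced by a polynomial in $n$ and $p$ unless $\mathrm P=\mathrm{NP}$.

The description of the finest partition by minimal rows rests on classical ideas, and we make no claim to them. Zhuravlev's criterion identifies the primes that occur in irredundant bases by comparing rows; see the survey \cite{SC}. Deleting dominated rows and splitting the prime implicant table into connected blocks are standard reductions \cite{Rudell,Coudert}, and \textsc{Espresso-Signature} \cite{McGeer} represents the minimal rows by signature cubes. But a method that lists the minimal rows cannot run in time polynomial in $n$ and $K$. The function $\sum_{i\ne j}x_ix_j'$ has $K=p=n(n-1)$, and its $2^n-2$ rows are pairwise incomparable. What is new here is the Hull Theorem and the polynomial bound that it yields.

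Boros, \v Cepek, Kogan and Ku\v cera \cite{BCKK} studied decompositions and covering conditions in the same closure, in the dual language of resolution, through their exclusive and essential sets. For formulas that are not closed under resolution, related questions are hard. Deciding whether a clause lies in an irredundant equivalent subset of a 2-CNF is NP-complete \cite{Lib2}, and the maximal satisfiable subsets of a Horn formula cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$ \cite{DJM}. In contrast, we list the minimal rows with delay polynomial in $n$ and $K$ (Theorem~\ref{listThm}).

\section{Consensus Operations and Tables}
We identify a product $X$ with its set of literals and write $\var(X)$ for its set of variables. A point is identified with the product of the $n$ literals that are true there. Thus $X$ is true at the point $t$ exactly when $X\subseteq t$.

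A \emph{reversal variable} of two products is a variable that is negated in one and not negated in the other. Products with no reversal variable are \emph{compatible}. If $X$ and $Y$ have exactly one reversal variable $x$, their \emph{consensus} is
\[X\circ Y=(X\cup Y)\setminus\{x,x'\}.\]
For a set $S$ of products, $\Cons(S)$ is the smallest set that contains $S$ and is closed under this operation. No product is deleted for containing another. By definition, $\ALL$ is the closure of the complete set of primes.

We use two forms of the classical theorem of Blake and Quine; see \cite{Brown}.

\begin{theorem}[Consensus Theorem]\label{consThm}
Let $S$ be a set of products.
\begin{enumerate}
\item A product $X$ is an implicant of the sum of $S$ if and only if some member of $\Cons(S)$ is a subset of $X$.
\item If no member of $S$ contains another, and every consensus of two members contains a member, then $S$ is the complete set of primes of its sum.
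\end{enumerate}
\end{theorem}

In particular, every member of $\ALL$ contains a prime, and a member of $\ALL$ that is contained in a prime equals that prime. A set $S$ of primes is a basis if and only if $\Cons(S)=\ALL$.

\subsection{Tables and Cascades}
The following notions are Feit's. Let $T(f)$ be the table of all triples $(Z,X,Y)$ of members of $\ALL$ with $Z=X\circ Y$. We call $Z$ the \emph{head} of the entry, and $X,Y$ its \emph{operands}. In derived tables, an operand that is already covered is replaced by $0$.

To form $\Casc(S,T)$, mark the members of $S$, and repeatedly mark the head of any entry of $T$ whose nonzero operands are all marked. Then delete the entries with marked heads, and replace the remaining marked operands by $0$. Cascading $S_1$ and then $S_2$ through $T(f)$ has the same effect as cascading $S_1\cup S_2$, and marks exactly $\Cons(S_1\cup S_2)$.

\begin{lemma}\label{cascLemma}
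A set $S$ of primes that includes the Essential Primes is a basis if and only if $\Casc(S,T(f))$ is empty.
\end{lemma}
\begin{proof}
A basis marks every product. If $S$ is not a basis, some prime $P$ is unmarked. Since $P$ is not Essential, it lies in the closure of the other primes. It is therefore the head of an entry, and this entry survives.
\end{proof}

\section{Minimal Rows and the Finest Partition}\label{secRows}
Write $R(t)$ for the row of a true point $t$. A set of primes is a basis if and only if it meets every minimal row. A prime $P$ is Essential if and only if $\{P\}$ is a row, and in that case $P$ lies in no other minimal row.

\begin{definition}
Primes $P$ and $Q$, not necessarily distinct, are \emph{linked} if some minimal row contains both. Consider the graph of links on the non-Essential primes that lie in a minimal row. Its connected components are the \emph{primesets} $PS_1,\dots,PS_N$. Put
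\[TS_i=\Casc(\text{the primes outside }PS_i,\ T(f)).\]
A set $QS\subseteq PS_i$ is a \emph{cover} of $PS_i$ if $\Casc(QS,TS_i)$ is empty.
\end{definition}

\begin{lemma}\label{productLemma}
A set of primes is a basis if and only if it contains the Essential Primes and meets each $PS_i$ in a cover.
\end{lemma}
\begin{proof}
Every minimal row either consists of one Essential Prime or lies within one primeset. By Lemma~\ref{cascLemma}, $QS$ covers $PS_i$ exactly when $QS$ and the primes outside $PS_i$ together form a basis. This happens exactly when $QS$ meets every minimal row within $PS_i$.
\end{proof}

\begin{lemma}\label{finestLemma}
A prime is Unnecessary if and only if it lies in no minimal row. In any separating partition, the discarded primes are Unnecessary and each $PS_i$ lies within a single set $S_j$.
\end{lemma}
\begin{proof}
A prime in no minimal row can be deleted from any basis, so it is Unnecessary.

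Now let $R$ be a minimal row and let $P\in R$. Every other minimal row has a member outside $R$, so $P$ and the primes outside $R$ form a basis. Give each prime outside $R$ the cost $1/(2p)$. This basis then costs less than $C(P)+1$. Consequently, if all other members of $R$ cost at least $C(P)+1$, every minimum-cost basis meets $R$ in $\{P\}$. So $P$ is not Unnecessary.

Discarded primes are Unnecessary by definition. For the last assertion it suffices to rule out a minimal row $R$ containing primes $P\in S_j$ and $Q\notin S_j$. Keep the costs outside $R$ as above. Give $P$ cost $2$, and give the members of $R\setminus\{P,Q\}$ cost $4$. If $Q$ has cost $1$, a minimum-cost basis meets $R$ in $\{Q\}$ and spends less than $1$ in $S_j$. If $Q$ has cost $3$, it contains $P$ and spends at least $2$ in $S_j$. But the two cost functions agree on $S_j$, so the least cost of a member of $\mathcal F_j$ is the same for both. This is a contradiction.
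\end{proof}

It remains to find the links without listing the minimal rows.

\section{Hulls}
\begin{definition}
Let $P$ be a prime. A variable $x\notin\var(P)$ is \emph{erasable at $P$} if, for each of the two literals $\ell$ on $x$, there is a set $P_\ell\subseteq P$ such that
\[\{\ell'\}\cup P_\ell\in\ALL.\]
Fix one such set for each $\ell$, and call the displayed product the \emph{eraser} of $\ell$. Let $L(P)$ be the set of erasable variables. The \emph{hull} of $P$ is $H(P)=\var(P)\cup L(P)$.
\end{definition}

Pairs of this form also occur in Liberatore's test for superredundant clauses \cite[Lemma 7]{LibS}. Part (4) below shows that the definition agrees with the one in the Introduction.

\begin{lemma}[Erasing Lemma]\label{eraseLemma}
Let $P$ be a prime, and let $X\in\ALL$ be compatible with $P$.
\begin{enumerate}
\item If $U\subseteq X$ and $\var(U)\subseteq L(P)$, then
\[(X\setminus U)\cup\bigcup_{\ell\in U}P_\ell\ \in\ \ALL.\]
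We say that this product is obtained by \emph{erasing $U$ at $P$}.
\item $2^{|\var(X)\cap L(P)|}\le K$.
\item If $\var(X)\subseteq H(P)$, then each literal of $P\setminus X$ lies in $P_\ell$ for some $\ell\in X\setminus P$.
\item $P_\ell\cup P_{\ell'}=P$ for each literal $\ell$ on a variable of $L(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\ell\in U$, the consensus of $X$ with the eraser of $\ell$ is defined and equals $(X\setminus\{\ell\})\cup P_\ell$. This product is again compatible with $P$, so repetition gives (1). Different sets $U$ give different products, which proves (2). In (3), erasing $X\setminus P$ gives a member of $\ALL$ contained in $P$, and so gives $P$ itself. In (4), the consensus of the two erasers equals $P$ for the same reason.
\end{proof}

\subsection{Variables Outside a Hull}
The next lemma is an instance of the duality between autarkies and resolution \cite[Theorem 3.16]{Kullmann}. We include a direct proof.

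\begin{lemma}[Isolation Lemma]\label{isoLemma}
For each prime $P$ there is a product $\omega_P$, whose variables are exactly those outside $H(P)$, with the following property. If $X\in\ALL$ is compatible with both $P$ and $\omega_P$, then $\var(X)\subseteq H(P)$.
\end{lemma}
\begin{proof}
Let $S$ consist of the $X\in\ALL$ for which $X\setminus P$ is nonempty and has no variable in $H(P)$. Suppose that two members of $S$ have a consensus $Z$. Their reversal variable $x$ lies outside $H(P)$. If $Z\subseteq P$, these two members would make $x$ erasable, which is impossible. Hence $Z\in S$, and $\Cons(S)=S$.

No member of $S$ is a subset of $P$. By the Consensus Theorem, there is a point at which $P$ is true and all members of $S$ are false. Let $\omega_P$ be its restriction to the variables outside $H(P)$. Then no member of $S$ is compatible with $\omega_P$.

Finally, let $X\in\ALL$ be compatible with $P$ and have a variable outside $H(P)$. Erasing its literals on $L(P)$ gives a member of $S$ with the same literals outside $H(P)$. So $X$ is not compatible with $\omega_P$ either.
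\end{proof}

\begin{corollary}\label{pivotCor}
Let $Z$ be a product compatible with the prime $P$, with $\var(Z)\subseteq H(P)$. If $\ALL$ contains $\{x\}\cup Z_1$ and $\{x'\}\cup Z_2$, where $Z_1,Z_2\subseteq Z$, then $x\in H(P)$.
\end{corollary}
\begin{proof}
Otherwise both products are compatible with $P$, and one of them is compatible with $\omega_P$, contrary to the Isolation Lemma.
\end{proof}

For a product $\alpha$, let $R[\alpha]$ be the set of primes contained in $\alpha$. The Isolation Lemma shows that
\begin{equation}\label{localRow}
R[\alpha]=R(\alpha\cup\omega_P)\qquad\text{whenever }P\subseteq\alpha\text{ and }\var(\alpha)=H(P).
\end{equation}
In particular, every such $R[\alpha]$ is a row.

\subsection{Proof of the Hull Theorem}
The two assertions of Theorem~\ref{hullThm} are the next two lemmas.

\begin{lemma}[Balance Lemma]
Every minimal row is balanced.
\end{lemma}
\begin{proof}
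Let $R(t)$ be minimal, let $P,Q\in R(t)$, and let $\alpha$ be the restriction of $t$ to $H(P)$. By \eqref{localRow}, $R[\alpha]$ is a row contained in $R(t)$, so the two are equal. Thus $\var(Q)\subseteq H(P)$. Corollary~\ref{pivotCor} with $Z=Q$ gives $L(Q)\subseteq H(P)$. Hence $H(Q)\subseteq H(P)$, and the reverse inclusion follows by symmetry.
\end{proof}

\begin{lemma}[Pumping Lemma]
If $R(t)$ is balanced and is not minimal, then $2^{|L(Q)|}\le4K$ for every $Q\in R(t)$.
\end{lemma}
\begin{proof}
We construct a cycle of consensus operations that attaches a literal on one more variable to a prime each time it is traversed. This produces a long member of $\ALL$, to which Lemma~\ref{eraseLemma}(2) applies.

Let $H$ be the common hull of the primes in $R(t)$. Choose a true point $s$ with $R(s)\subsetneq R(t)$, and choose $Y\in R(t)\setminus R(s)$. After complementing variables, we may assume that $s=(1,\dots,1)$. Call a product \emph{positive} if it has no negated literal, and regard it also as a set of variables. Then $R(s)$ is the set of positive primes. Let $V\subseteq H$ be their union.

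The prime $Y$ contains a negated literal $e'$. Since $Y$ and all the primes in $R(s)$ are true at $t$, we have $e\in H\setminus V$.

\smallskip
\emph{Step 1: a path from $V$ to $e$.}
A \emph{rule} is a member of $\ALL$ of the form $\{x'\}\cup B$, where $x\in H$ and $B\subseteq H$ is positive. For each rule, draw an arc from $x$ to every variable in $B$.

We claim that all variables of a positive $Z\in\ALL$ with $Z\subseteq H$ can be reached from $V$. Use induction on the order in which $\ALL$ is generated from the primes. If $Z$ is a prime, then $Z\subseteq V$. Otherwise $Z=X\circ W$ for earlier products with $x\in X$ and $x'\in W$. Corollary~\ref{pivotCor}, applied to any prime in $R(s)$, gives $x\in H$. So $X$ is a positive subset of $H$, and $W$ is a rule. The variables of $X$, including $x$, can be reached by induction. The other variables of $Z$ are reached by arcs from $x$. This proves the claim.

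The variable $e$ is erasable at any prime in $R(s)$, and the eraser of $e'$ there is a positive subset of $H$ containing $e$. Hence $e$ can be reached from $V$. Take a shortest path
\[x_0\to x_1\to\dots\to x_k=e,\qquad x_0\in V.\]
Then $k\ge1$, and $x_1,\dots,x_k$ are distinct members of $H\setminus V$. Fix a prime $P\in R(s)$ with $x_0\in P$, and a rule
\[W=\{x_0'\}\cup B\qquad\text{with }x_1\in B.\]
Note that $x_1,\dots,x_k\in L(P)$. All erasing in the rest of the proof is done at $P$.

\smallskip
\emph{Step 2: exchanging $x_1$ for another variable.}
For literals $a,b$ on distinct variables of $L(P)$, write $a\leadsto b$ if $\{a',b\}\cup A\in\ALL$ for some $A\subseteq P$. This relation has two properties.
\begin{enumerate}
\item[(i)] If $X\in\ALL$ is compatible with $P$, has its variables in $H$, and contains $a'$ and $b$, then $a\leadsto b$. To see this, erase the other literals of $X\setminus P$.
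\item[(ii)] If $a\leadsto b$ and $b\leadsto c$, and the three variables are distinct, then $a\leadsto c$. To see this, take the consensus of the two products.
\end{enumerate}
We claim that
\begin{equation}\label{exchange}
\text{for each }z\in L(P)\setminus\{x_1\}\text{ there is a literal }m_z\text{ on }z\text{ with }x_1\leadsto m_z.
\end{equation}
For $1\le j<k$, a rule giving the arc $x_j\to x_{j+1}$ is compatible with $P$, because $x_j\notin P$. Hence $x_j\leadsto x_{j+1}$ by (i). By (ii), either $x_1=e$ or $x_1\leadsto e$. This proves \eqref{exchange} for $z=e$.

Suppose that $z\ne e$. There are a literal $m_z$ on $z$ and a product $X\in\ALL$ such that
\[\{e',m_z\}\subseteq X\subseteq Y\cup\{m_z\}.\]
Indeed, if $z\in\var(Y)$, take $X=Y$. Otherwise $z\in L(Y)$, because $H(Y)=H$. By Lemma~\ref{eraseLemma}(4) for the prime $Y$, one of its two erasers on $z$ contains $e'$, and we take that eraser. In both cases $X$ is compatible with $P$, since $Y$ and $P$ are true at $t$ and $z\notin\var(P)$. Thus $e\leadsto m_z$ by (i). Since $x_1=e$ or $x_1\leadsto e$, we obtain $x_1\leadsto m_z$.

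\smallskip
\emph{Step 3: restoring $x_0$.}
The positive product $P\circ W=(P\setminus\{x_0\})\cup B$ contains a prime $D$. This prime is positive, so $D\subseteq V$, and it does not contain $x_0$. By Lemma~\ref{eraseLemma}(3), there is a variable $y\in D\setminus P$ with $x_0\in P_y$. Since $y\in V$ and $x_1\notin V$, we have
\[y\in B\cap L(P),\qquad y\ne x_1,\qquad x_0\in P_y.\]

\smallskip
\emph{Step 4: the cycle.}
Put $L^*=L(P)\setminus\{x_1,y\}$. Among the products $U$ with $\var(U)\subseteq L^*$ and $P\cup U\in\ALL$, choose one with the most literals. The empty product qualifies, so the choice is possible. We claim that $\var(U)=L^*$. If not, take $z\in L^*\setminus\var(U)$ and proceed as follows.
\begin{enumerate}
\item[(a)] In $P\cup U$, erase the literals of $U$ whose variables lie in $B$. The result is $P\cup U_1$, where $U_1$ is the rest of $U$.
\item[(b)] The only reversal variable of $P\cup U_1$ and $W$ is $x_0$. Their consensus is
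\[X=(P\setminus\{x_0\})\cup U_1\cup B.\]
It is compatible with $P$ and has its variables in $H$. It contains $x_1$, $y$, and a literal on each variable of $U$.
\item[(c)] Erase all literals of $X\setminus P$ except $x_1$ and those on $\var(U)$. Since $y$ is erased, $x_0$ is restored. The result is $P\cup U_2\cup\{x_1\}$, where $\var(U_2)=\var(U)$.
\item[(d)] Take the consensus with a product $\{x_1',m_z\}\cup A$, where $A\subseteq P$, supplied by \eqref{exchange}. The only reversal variable is $x_1$, and the result is $P\cup U_2\cup\{m_z\}$.
\end{enumerate}
All of these products belong to $\ALL$. The last contradicts the choice of $U$, which proves the claim.

\smallskip
\emph{Step 5: counting.}
The product $P\cup U$ involves every variable of $H$ except $x_1$ and $y$. Given $Q\in R(t)$, erase the literals of $U$ on $\var(Q)$. Since $P$ is compatible with $Q$, so is the resulting product. It involves all but at most two variables of $L(Q)=H\setminus\var(Q)$. Lemma~\ref{eraseLemma}(2), applied to $Q$, gives $2^{|L(Q)|-2}\le K$.
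\end{proof}

\subsection{Wide and Narrow Primes}
\begin{definition}
A prime $P$ is \emph{narrow} if $2^{|L(P)|}\le4K$, and \emph{wide} otherwise. Let $F(P)$ be the set of primes whose hull differs from $H(P)$.
\end{definition}

\begin{lemma}[Wide Prime Lemma]\label{wideLemma}
Let $P$ be wide, and let $I$ and $J$ be sets of primes. Let $X$ be the union of $P$ and the members of $I$. There is a minimal row that contains $I\cup\{P\}$ and is disjoint from $J$ if and only if $X$ is a product and no member of $\Cons(F(P)\cup J)$ is a subset of $X$.
\end{lemma}
\begin{proof}
By the Hull Theorem, a row containing $P$ is minimal if and only if it is disjoint from $F(P)$. So the required row exists exactly when there is a point at which $X$ is true and all members of $F(P)\cup J$ are false. Now apply Theorem~\ref{consThm}(1).
\end{proof}

\begin{definition}
A \emph{candidate} of a narrow prime $P$ is a product $\alpha\supseteq P$ such that $\var(\alpha)=H(P)$ and the row $R[\alpha]$ is balanced. A candidate $\beta$ is \emph{dominated} if $R[\alpha]\subsetneq R[\beta]$ for some candidate $\alpha$ of some narrow prime.
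\end{definition}

There are at most $4pK$ candidates in total.

\begin{lemma}[Narrow Prime Lemma]\label{narrowLemma}
The minimal rows containing a narrow prime $P$ are exactly the rows $R[\beta]$ of the candidates $\beta$ of $P$ that are not dominated.
\end{lemma}
\begin{proof}
A minimal row $R(t)$ containing $P$ is balanced. It therefore equals $R[\beta]$, where $\beta$ is the restriction of $t$ to $H(P)$. This $\beta$ is a candidate, and it is not dominated because every $R[\alpha]$ is a row by \eqref{localRow}.

Conversely, suppose that $\beta$ is a candidate and $R[\beta]$ is not minimal. By the Hull Theorem, all its primes are narrow. Choose a minimal row properly contained in $R[\beta]$. By the first paragraph, that row is the row of a candidate, so $\beta$ is dominated.
\end{proof}

\subsection{The Partitioning Algorithm}\label{secAlg}
The input is the complete set of primes.
\begin{enumerate}
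\item Generate $\ALL$ and $T(f)$. Compute the hull of every prime.
\item For each wide prime $P$, compute $\Cons(F(P))$. Link $P$ to each compatible prime $Q$ for which no member of this set is a subset of $P\cup Q$. The case $Q=P$ is included.
\item List the candidates of all narrow primes, and identify the dominated ones.
\item For each narrow prime $P$ and each of its candidates $\beta$ that is not dominated, link $P$ to every member of $R[\beta]$.
\item Output the primes with no link as Unnecessary, and the primes linked only to themselves as Essential. Output the connected components of the remaining primes as the primesets.
\item For each primeset $PS_i$, obtain $TS_i$ by cascading the other primes through $T(f)$.
\end{enumerate}
By Lemma~\ref{wideLemma} with $I=\{Q\}$ and $J=\emptyset$, step (2) finds exactly the links at wide primes. By Lemma~\ref{narrowLemma}, step (4) finds exactly the links at narrow primes. Appendix~\ref{appTime} shows that the total time is $O(npK^2)$.

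\section{Summary of the Theorems}
\begin{theorem}[Finest Canonical Partition]\label{mainThm}
Let $f$ be a nonconstant Boolean function with $n$ variables and $p$ primes, and let $K=|\ALL|$. From the complete set of primes one can compute, in time $O(npK^2)$, a partition
\[(\text{Essential Primes})\cup PS_1\cup\dots\cup PS_N\cup(\text{Unnecessary Primes})\]
and tables $TS_1,\dots,TS_N$ with the following properties.
\begin{enumerate}
\item The first set consists exactly of the primes that lie in every basis. The last consists exactly of the primes that lie in no minimum-cost basis for any positive additive cost function.
\item For every positive additive cost function, the minimum-cost bases are exactly the sets
\[(\text{Essential Primes})\cup QS_1\cup\dots\cup QS_N,\]
where each $QS_i$ is a cheapest subset of $PS_i$ such that $\Casc(QS_i,TS_i)$ is empty.
\item Every separating partition discards only Unnecessary Primes and keeps each $PS_i$ within one of its sets.
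\end{enumerate}
The partition and the tables depend only on $f$, up to the numbering of the primesets.
\end{theorem}
\begin{proof}
The algorithm of Section~\ref{secAlg} finds all links, and hence the sets and tables defined from $f$ in Section~\ref{secRows}. Lemma~\ref{finestLemma} gives (1) and (3). Lemma~\ref{productLemma} gives (2), since costs are positive and additive.
\end{proof}

The same lemmas give access to the minimal rows themselves.

\begin{theorem}[Minimal Row Listing]\label{listThm}
Given the complete set of primes and two subsets $I,J$ of it, one can decide in time $O(npK^2)$ whether some minimal row contains $I$ and is disjoint from $J$. The minimal rows can be listed without repetition with delay $O(np^2K^2)$.
\end{theorem}
\begin{proof}
Every row contains a wide prime or a narrow prime. Apply Lemma~\ref{wideLemma} to each wide prime, at a cost of $O(nK^2)$ each. Then inspect the at most $4pK$ rows given by Lemma~\ref{narrowLemma}.

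To list the rows, go through the primes in order, branching on whether each is put in $I$ or in $J$. Enter a branch only if the test succeeds. Every branch entered leads to a minimal row, different leaves give different rows, and there are $O(p)$ tests between outputs.
\end{proof}

\section{Comparison with the Ancestor Set Partition}\label{secGap}
We recall what is needed of the algorithm in \cite[Sections 3 and 4]{Feit}. Products in the closure of the Essential Primes are called \emph{free}. Entries of $T(f)$ with a free head are deleted, and free operands become $0$. Certain entries $(Z,P,0)$ are added, in which $Z$ lies in the closure of the prime $P$ and the free products. An entry $(Z,X,Y)$ with two nonzero operands is deleted if $(Z,X,0)$ or $(Z,Y,0)$ is present. Finally, products that are not operands of any entry are repeatedly removed.

The nonzero operands of an entry are \emph{parents} of its head, and \emph{ancestors} are obtained by iterating this relation. The first batch of Feit's primesets consists of the sets of primes in the inclusion-minimal sets of ancestors. Each such primeset is nonempty, and it contains every prime that is an ancestor of one of its members.

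\begin{lemma}\label{ancLemma}
If $R(t)$ is balanced and contains no Essential Prime, then any two distinct members of $R(t)$ are ancestors of each other in Feit's table.
\end{lemma}
\begin{proof}
Let $P,Q\in R(t)$. Erasing the literals of $P\setminus Q$ at $Q$, one at a time, gives a chain of products from $P$ to $Q$. They are all true at $t$, so none is free. In each step $Z=X\circ W$, the eraser $W$ is false at $t$. There can be no entry $(Z,W,0)$, since it would make $Z$ an implicant of the sum of $W$ and the Essential Primes. Hence $(Z,X,W)$ or $(Z,X,0)$ is kept, and $X$ is a parent of $Z$. The corresponding chain from $Q$ to $P$ closes a cycle, so the final removal affects neither chain.
\end{proof}

\begin{theorem}[Separation Theorem]
For every $k\ge1$ there is a function of $n=3k+10$ variables with $\Theta(3^n/n)$ non-Essential primes, all of which Feit's algorithm places in one primeset. Its finest partition has $\Theta(2^n)$ primesets of six primes each, and its other non-Essential primes are Unnecessary.
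\end{theorem}
\begin{proof}
Define a function of five variables by
\[h(a_1,a_2,a_3,b,c)=c'*(a_2'a_3'+a_1a_3'+a_1a_2+a_2a_3+a_1'a_3+a_1'a_2')+a_1a_2a_3b.\]
The six products in parentheses are the edges of the induced cycle
\[000,\ 100,\ 110,\ 111,\ 011,\ 001.\]
The primes of $h$ are $a_1a_2a_3b$ and the products of these six edges with $c'$. We call the latter \emph{squares}.

For $x\in\{0,1\}^{3k}$, let $|x|$ be the number of ones, and put $g(x)=1$ if $k\le|x|\le2k$. The function $g$ has $\Theta(2^{3k})$ true points, which form a connected subgraph of the cube. Its primes are the products with exactly $k$ positive and $k$ negated literals. Their number is $(3k)!/(k!)^3=\Theta(3^{3k}/k)$.

For $u,v\in\{0,1\}^5$, put $f(x,u,v)=1$ if $g(x)=1$ and either
\[|x|\text{ is even},\ h(u)=1,\ v=0,\qquad\text{or}\qquad |x|\text{ is odd},\ u=0,\ h(v)=1.\]
Thus one copy of $h$ is attached to each true point of $g$. An implicant that omits some $x_i$ allows both parities, and so it forces $u=v=0$. It follows that $f$ has two kinds of primes. A \emph{base prime} is a prime of $g$ together with the literals that say $u=v=0$. The other primes are the seven primes of each copy of $h$, together with the literals that fix $x$ and set the unused group of five variables to $0$. We suppress these extra literals below.

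In each copy, $a_1a_2a_3b$ is Essential because of the point with $c=1$. Every other true point of the copy lies in exactly two squares, and for a suitable value of $b$ it lies in no other prime. So the remaining minimal rows are the six pairs of adjacent squares in each copy. The squares of each copy therefore form a primeset, and all base primes are Unnecessary.

We next show that the hull of every non-Essential prime contains all $n$ variables. Let $S_x$ be the square $a_2'a_3'c'$ in the copy at $x$. It omits only $a_1$ and $b$. The squares $a_1a_3'c'$ and $a_1'a_2'c'$ make $a_1$ erasable. If $Y$ is a base prime true at $(x,0,0)$, then
\begin{align*}
Y\circ a_1a_3'c'&=a_2'a_3'b'c',\\
\bigl((a_1a_2a_3b\circ a_1a_3'c')\circ a_2'a_3'c'\bigr)\circ a_1'a_2'c'&=a_2'a_3'bc'.
\end{align*}
So $b$ is erasable as well. By the Balance Lemma, the other squares of the copy have the same hull.

For a base prime $Y$, choose a point $(x,0,0)$ containing $Y\cup\omega_Y$. The square $S_x$ is true there, so $\var(S_x)\subseteq H(Y)$ by the Isolation Lemma. Thus $H(Y)$ contains all the $x_i$. The other variables occur in $Y$ itself.

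Every row without an Essential Prime is therefore balanced. By Lemma~\ref{ancLemma}, the squares of the copy at $x$ and the base primes true at $(x,0,0)$ are all ancestors of one another. Adjacent true points of $g$ share a base prime. By connectedness, all non-Essential primes are ancestors of one another, so they form a single primeset in Feit's partition.
\end{proof}

Feit's Independent Prime Decomposition Theorem does not split this primeset. It requires a non-Essential prime which, with the Essential Primes, covers another non-Essential prime. Here base primes share no point with Essential Primes. A square has four points, of which at most one lies in an Essential Prime and at most two lie in any other given prime.

\section{Hardness When Only the Primes Are Given}\label{secHard}
The last theorem shows that a polynomial test for bases is not enough to compute the finest partition efficiently. For the functions in it, whether a set of primes is a basis can be decided in time polynomial in $n$ and $p$ by Horn satisfiability.

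\begin{theorem}
Suppose that the input is the complete set of primes of a function, and that every prime has at most five literals, exactly one of them negated. It is NP-hard to distinguish between the following two cases.
\begin{enumerate}
\item There is one primeset and no Unnecessary Prime.
\item Every primeset has two primes, and there is one Unnecessary Prime.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the familiar device of excluding inconsistent assignments by two-element minimal sets; see, for example, \cite{DJM}. Let $\varphi$ be a nonempty 3-CNF with distinct clauses, each on three distinct variables. Add the clause $\{z,z'\}$ for every variable $z$ of $\varphi$. No clause contains another.

Introduce variables $e,v,w$, and a variable $u_a$ for each of the two literals $a$ on each variable of $\varphi$. For all such literals $a$ and all clauses $\kappa$, put
\[Y=e'vw,\qquad P_a=vw\,u_a',\qquad E_a=ev\,u_a'\,u_{a'},\qquad G_\kappa=e'w\prod_{a\in\kappa}u_a.\]
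Let $f$ be the sum of these products. None contains another. Two products $E_a,E_b$ have zero or two reversal variables. A consensus of $E_a$ with $Y$, with $P_{a'}$, or with some $G_\kappa$ contains $P_a$. A consensus of $P_a$ with $G_\kappa$ contains $Y$. No other pair has a reversal variable. By Theorem~\ref{consThm}(2), the list is the complete set of primes of $f$.

Each $E_a$ is Essential: it is the only prime true when $e$, $v$ and $u_{a'}$ are $1$ and all other variables are $0$. Each $G_\kappa$ is Essential: it is the only prime true when $w$ and the $u_a$ with $a\in\kappa$ are $1$ and all other variables are $0$.

The other minimal rows contain no $E_a$ or $G_\kappa$, so they come from points with $v=w=1$. At such a point, put $A=\{a:u_a=0\}$. The rows that contain no $E_a$ or $G_\kappa$ are exactly the following:
\begin{itemize}
\item for $e=1$, the sets $\{P_a:a\in A\}$, where $A$ is a nonempty union of pairs $\{z,z'\}$;
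\item for $e=0$, the sets $\{Y\}\cup\{P_a:a\in A\}$, where $A$ meets every clause.
\end{itemize}
The minimal rows of the first kind are the pairs $\{P_z,P_{z'}\}$. In a row of the second kind, $A$ meets each pair $\{z,z'\}$. Such a row is minimal if and only if $A$ contains exactly one literal from each pair, that is, if and only if $A$ is a satisfying assignment of $\varphi$.

If $\varphi$ is satisfiable, one such row links $Y$ to all the pairs, and case (1) holds. Otherwise the pairs are the primesets and $Y$ is Unnecessary, which is case (2).
\end{proof}

\appendix
\section{The Running Time of the Partitioning Algorithm}\label{appTime}
We use the random-access model. Store products as strings of length $n$ over three symbols, in a trie. A consensus, a containment test, or a lookup then takes time $O(n)$. Recall that $p\le K$.

\emph{Step (1).} Comparing each new product with every earlier one generates $\ALL$ and $T(f)$ in time $O(nK^2)$. The same bound holds for the closure of any set of primes. To find the hulls, check for each prime $P$ and each $X\in\ALL$ whether $X\setminus P$ is a single literal on a variable outside $\var(P)$. This takes time $O(npK)$.

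\emph{Step (2).} There are at most $p$ closures and $p^2K$ containment tests.

\emph{Step (3).} At most $4pK$ products $\alpha$ are tried. For each, time $O(np)$ suffices to compute $R[\alpha]$, to test its balance, and to compute the union $\sigma(\alpha)$ of its primes. This union is the signature cube of \cite{McGeer}. Store the candidates in a trie, with the sizes of their rows.

If $\alpha$ and $\beta$ are candidates with $R[\alpha]\subseteq R[\beta]$, then balance gives $\var(\alpha)=\var(\beta)$. Moreover, $R[\alpha]\subseteq R[\beta]$ holds if and only if $\sigma(\alpha)\subseteq\beta$. For each candidate $\alpha$, we therefore run through the products $\beta\supseteq\sigma(\alpha)$ with $\var(\beta)=\var(\alpha)$. We mark $\beta$ as dominated if it is a candidate and $|R[\beta]|>|R[\alpha]|$. Since $\sigma(\alpha)$ contains a narrow prime with hull $\var(\alpha)$, there are at most $4K$ such products $\beta$. The step takes time $O(npK^2)$.

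\emph{Steps (4) and (5).} Recording the links and finding the components takes time $O(p^2K)$.

\emph{Step (6).} There are at most $p$ tables. Each needs one closure and one pass through the at most $K^2$ entries of $T(f)$.

The total time is $O(npK^2)$.

\end{document}
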